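# Measure Propagation with Hard Labels Is an Elimination Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what measure propagation, the graph-based learner built on the Kullback-Leibler divergence, computes when its labels are trusted completely. Squared loss gives a harmonic function in this limit. Measure propagation instead carries out a sequence of weighted votes in which vertices permanently discard classes. For one-hot labels and almost all weights, each vertex takes the plurality class of its neighbors in the previous breadth-first layer. At $t$ hops from the labels the error is at most of order one over a $t$-fold iterated logarithm, and this order is attained along decision boundaries. The bounds are independent of the number of vertices, and they cover both the original objective and the surrogate used in practice. We deduce that the limit is P-complete to compute, and we find the sharp threshold for the number of labels needed on large lattices.

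## 1 Introduction

Graph-based *semi-supervised learning* (SSL) extends a few labels to a whole data set by asking that predictions vary little along the edges of a similarity graph. A weight $\mu$ balances this requirement against fidelity to the labels, and reliable labels call for a small $\mu$. Under squared loss the limit $\mu\to0$ is the harmonic solution [4], in which every unlabeled vertex averages its neighbors. Much of what is known about graph-based SSL rests on this fact.

Subramanya and Bilmes [1, 2, 3] replaced squared loss by the Kullback-Leibler divergence (KLD). Their method, *measure propagation* (MP), was more accurate on text and speech tasks, and in [1] it is tuned over values of $\mu$ as small as $10^{-8}$. What is the counterpart of the harmonic solution for MP? One cannot find it by clamping the labels. On a connected graph, clamping two different one-hot labels makes the KLD regularizer infinite for every extension. To our knowledge the limit has not been identified.

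A related question concerns large graphs. With too few labels the harmonic solution collapses to a constant, apart from spikes at the labeled vertices [5, 6]. Since the KLD places an unbounded cost on such spikes, one might hope that MP avoids the collapse.

This paper answers both questions. We show that (a) MP converges to a combinatorial procedure that we call the *elimination vote*, (b) each further round of the vote costs one more exponential in $1/\mu$, so that MP follows the vote for about $\log^*(1/\mu)$ rounds, and (c) on a large graph each label therefore acts like a clamped ball of radius $\log^*(1/\mu)$. On a lattice of side $n$ and dimension $d\ge3$, without the entropy term, the threshold number of labels is $(n/\log^*(1/\mu))^{d-2}$. Thus the KLD does postpone the collapse, but only by a power of $\log^*$.

## 2 Measure Propagation and the Elimination Vote

Let $\mathcal G=(V,E)$ be a connected graph on $m\geq2$ vertices, with symmetric weights $w_{ij}$ and no self-loops. Write $\mathcal N(i)$ for the neighbors of $i$ and $W_i=\sum_jw_{ij}$. There is a set $Y$ of $K\ge2$ classes. Each vertex $i$ of the labeled set $V_l$ carries a distribution $r_i$ on $Y$, and every class has positive mass under some $r_i$. Let $\delta_i$ be the indicator of $i\in V_l$. Let $\mathrm{dist}(i)$ be the number of hops from $i$ to $V_l$, and let $V^t=\{i:\mathrm{dist}(i)\le t\}$.

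The two objectives of [1] are minimized over distributions $p_i,q_i$ on $Y$:

$$\mathcal C_1(\mathrm p)=\sum_{i\in V_l}D_{KL}(r_i\|p_i)+\mu\sum_{i,j}w_{ij}D_{KL}(p_i\|p_j)-\nu\sum_iH(p_i),$$

$$\mathcal C_2(\mathrm p,\mathrm q)=\sum_{i\in V_l}D_{KL}(r_i\|q_i)+\mu\sum_{i,j}w_{ij}D_{KL}(p_i\|q_j)+\mu\alpha\sum_iD_{KL}(p_i\|q_i)-\nu\sum_iH(p_i).$$

Here $H$ is the Shannon entropy. The MP updates minimize the surrogate $\mathcal C_2$. We treat both objectives at once by taking $\alpha\in[1,\infty]$, where $\alpha=\infty$ means $\mathcal C_1$ with $\mathrm q=\mathrm p$. Throughout, $0<\mu<1$, $\kappa\triangleq\nu/\mu\ge0$, and $(\mathrm p,\mathrm q)$ is any minimizer. One exists by compactness and lower semicontinuity.

Our constants depend on a number $M\ge2$ such that $K\le M$, $W_i+\kappa\le M$ for all $i$, and every nonzero $w_{ij}$ and $r_i(y)$ is at least $1/M$. In particular, $\nu/\mu$ stays bounded as $\mu\to0$.

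The limit is described by Algorithm 1. Each vertex holds a set of candidate classes and approves all of them. In each round, an unlabeled vertex keeps only those of its candidates that its neighbors approve most.

---

**Algorithm 1** Elimination Vote

Set $S_i^0=\{y:r_i(y)>0\}$ if $i$ is labeled, and $S_i^0=Y$ otherwise.

**for** $t=1,2,\dots$ **do**

- At each labeled $i$, set $S_i^t=S_i^0$.
- At each unlabeled $i$, give each $y\in S_i^{t-1}$ the score $\sum_jw_{ij}\mathbf 1[y\in S_j^{t-1}]$. Let $S_i^t$ consist of the members of $S_i^{t-1}$ with the highest score.

**end for**

---

The sets shrink and are never empty, so they are constant after at most $mK$ rounds. Let $\tau_i(y)$ be the first $t$ with $y\notin S_i^t$, or $\infty$ if there is none. Fix a *margin* $\gamma\in(0,1]$ such that every class eliminated in a round trails the highest score at its vertex by at least $\gamma$. Every finite graph has a margin, and for integer weights we can take $\gamma=1$. Ties are allowed.

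The accuracy of round $t$ will be governed by the scales

$$T_0=1/\mu,\qquad L_t=\log T_t,\qquad T_{t+1}=\min\{\alpha,\max\{1,L_t\}\}.$$

For $\mathcal C_1$ these are $1/\mu$, $\log(1/\mu)$, $\log\log(1/\mu)$, and so on down to $1$. We define the *reach* by

$$R\triangleq\min\{t:T_t=1\}=\min\{\log^*(1/\mu),\,1+\log^*\alpha\},$$

where $\log^*x$ is the number of logarithms needed to bring $x$ to at most $1$. Note that $\log^*T_t=R-t$ for $1\le t\le R$.

Let $\psi(x)=\alpha(1-e^{-x/\alpha})$, with $\psi(x)=x$ when $\alpha=\infty$. The optimality conditions of the two objectives then have a common form.

**Lemma 2.1 (Optimality Conditions).** *All $p_i(y)$ and $q_i(y)$ are positive. There are numbers $Z_i$ such that the quantities*

$$F_i(y)\triangleq Z_i+\sum_jw_{ij}\log\frac{p_i(y)}{q_j(y)}+\kappa\log p_i(y)\tag{1}$$

*satisfy*

$$p_i(y)=q_i(y)e^{-F_i(y)/\alpha},\tag{2}$$

$$\sum_jw_{ij}\Big(\frac{p_j(y)}{q_i(y)}-1\Big)+\frac{\delta_i}{\mu}\Big(\frac{r_i(y)}{q_i(y)}-1\Big)=\psi(F_i(y)).\tag{3}$$

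*Proof*: The divergences multiplied by $\mu$ are sums of terms $P\log(P/Q)$. The minimum is finite, so no term has $P>0=Q$. Mix every $p_i$ and $q_i$ with the uniform distribution, giving the latter weight $\epsilon$. Terms with $P=Q=0$ remain zero. Terms with $P,Q>0$ and the label terms change by $O(\epsilon)$, and entropies do not decrease. A term with $P=0<Q$ would change by $(\epsilon/K)\log\epsilon+O(\epsilon)$, contradicting minimality. Hence $P$ and $Q$ always vanish together. Each class has $q_i(y)>0$ at some labeled vertex, so connectivity gives positivity everywhere.

For finite $\alpha$, the Lagrange condition for $p_i$ is (2) with a suitable $Z_i$. The condition for $q_i$ says that

$$\frac{\delta_ir_i(y)/\mu+\alpha p_i(y)+\sum_jw_{ij}p_j(y)}{q_i(y)}$$

is independent of $y$. Averaging against $q_i$ shows that its value is $\delta_i/\mu+\alpha+W_i$. Together with (2), this gives (3). For $\alpha=\infty$, (2) is trivial and (3) is the Lagrange condition for $p_i$. $\square$

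We close this section with the related literature. Limits of vanishing label noise are known for probit, level set and one-hot methods [7, 8], all of which have quadratic regularizers. The closest work on large graphs is that of Calder, Slepčev and Thorpe [6]. They show, under conditions on the length scale $\varepsilon$ of a random geometric graph, that the harmonic solution has its threshold at label rate $\varepsilon^2$. We follow their use of random walks, although MP has no exact random walk representation and we must construct a substitute. Slepčev and Thorpe [9] strengthen $p$-Laplacian learning by explicitly extending each label to a neighborhood. Our results show that MP performs such an extension on its own, and they give its radius.

Discarding coordinates in stages is the idea behind facial reduction. Lindstrom, Lourenço and Pong [10] use it to obtain error bounds for exponential cones, in which a logarithmic residual may be composed once per stage. Those bounds concern the distance to a nonempty feasible set. Here the clamped problem typically has no point of finite cost, and the task is to find which faces the minimizer selects. Neighborhood votes and irreversible spreading have been proposed directly as algorithms or models [11, 12, 13], and Vojnovic [14] derives aggregation rules from the long-run behavior of KL-regularized network dynamics. In our setting the successive rounds arise within a single static convex problem.

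## 3 Convergence of MP to the Elimination Vote

We show that a class eliminated in round $t$ has mass $O(1/T_t)$. MP therefore follows the vote as $\mu\to0$ and $\alpha\to\infty$, in either order or jointly.

The result can be far from the harmonic solution. For example, join a vertex $i$ by one edge to a label of class 1, and by $N$ disjoint two-edge paths to labels of class 2, all with unit weights. The harmonic solution gives class 2 probability $N/(N+2)$ at $i$. The vote eliminates class 2 at $i$ in the first round, whatever the value of $N$.

Informally, a vertex that gives a class mass $1/T$ charges its neighbors about $\log T$ per unit of mass that they give to that class. A neighbor that rejects the class then gives it mass about $1/\log T$. Each round therefore outweighs all later ones. Moreover, the margin of a decision affects only a constant inside the next logarithm, so narrow and unanimous decisions are passed on with the same strength.

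**Theorem 3.1 (Convergence to the Vote).** *There is a constant $C$, depending only on $M$ and $\gamma$, with the following property. If $i$ is unlabeled, $\tau_i(y)=t<\infty$ and $T_t\ge C$, then*

$$\frac{\max_{j\in\mathcal N(i)}p_j(y)}{C\,T_t}\ \le\ q_i(y)\ \le\ \frac{C}{T_t}\qquad\text{and}\qquad p_i(y)\le\frac{C}{T_t}.$$

*Proof*: Write $x_+=\max\{x,0\}$ and define

$$a_i(y)=\log\frac1{q_i(y)},\qquad b_i(y)=\max_{j\in\mathcal N(i)}\Big(\log\frac{p_j(y)}{q_i(y)}\Big)_+,$$

$$A_i(y)=\sum_jw_{ij}a_j(y),\qquad B_i(y)=\sum_jw_{ij}b_j(y).$$

Thus $0\le b_i(y)\le a_i(y)$. We will bound $a$ from below and $b$ from above, using each bound to prove the other. We write $\min A_i$ and $\min B_i$ for minima over classes. We use the elementary inequalities

$$xe^{-x/\alpha}\le\psi(x)\le\min\{\alpha,x\}\quad(x\in\mathbb R),\qquad\psi(x)\ge\tfrac12\min\{\alpha,x\}\quad(x\ge0).\tag{4}$$

*Step 1: local inequalities.* This step holds for all $\mu$ and $\alpha$. Multiply (3) by $q_i(y)$ and sum over $y$. The left side vanishes, so (2) and (4) give $\sum_yp_i(y)F_i(y)\le0$. By (1),

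$$Z_i\le-\sum_jw_{ij}D_{KL}(p_i\|q_j)+\kappa H(p_i)\le-\min A_i+M^2,\tag{5}$$

where we used $(W_i+\kappa)\log K\le M^2$. From (1) and (5) we also have

$$F_i(y)=Z_i+A_i(y)+(W_i+\kappa)\log p_i(y),\tag{6}$$

$$F_i(y)\le Z_i+B_i(y)\le B_i(y)-\min A_i+M^2.\tag{7}$$

Now let $i$ be unlabeled. By (3) and (4),

$$-M\le\psi(F_i(y))\le Me^{a_i(y)}\qquad\text{and}\qquad F_i(y)\ge-M.\tag{8}$$

For finite $\alpha$ we have $\psi(F_i(y))=\alpha(1-p_i(y)/q_i(y))$. Hence $p_i(y)\le(1+M)q_i(y)$ for every $\alpha$. With $C_1=2M^3$, we claim that

$$e^{b_i(y)}\le C_1\min\{\alpha,\ 1+(B_i(y)-\min A_i)_+\},\tag{9}$$

$$C_1e^{a_i(y)}\ge\min\{\alpha,\ A_i(y)-\min B_i\}.\tag{10}$$

By (3) and (4), each neighbor $j$ satisfies $p_j(y)/q_i(y)\le M(M+\min\{\alpha,F_i(y)\})$. Inserting (7) gives (9).

For (10), abbreviate $a=a_i(y)$ and $F=F_i(y)$. By (4) and (8), $\min\{\alpha,F_+\}\le2Me^a$. If $\alpha\le2Me^a$ we are done, so assume $F_+\le2Me^a$. Applying (7) and (8) to a class that minimizes $B_i$ gives $Z_i\ge-M-\min B_i$. By (2), $-\log p_i(y)\le a+F_+$. So (6) yields

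$$A_i(y)-\min B_i\le M(1+a)+(1+M)F_+\le(3M+2M^2)e^a\le C_1e^a.$$

*Step 2: the labeled vertices.* Implied constants in this step depend only on $M$. Let $b^*=\max_{i,y}b_i(y)$. By (3), (4) and (7), for every $i$ and $y$,

$$\sum_jw_{ij}\frac{p_j(y)}{q_i(y)}+\frac{\delta_ir_i(y)}{\mu q_i(y)}\le\frac1\mu+M+M^2+Mb^*.$$

Hence $e^{b^*}\le M/\mu+M^2+M^3+M^2b^*$. Since $M^2x\le e^x/2+O(1)$, we get $e^{b^*}=O(1/\mu)$. The right side of the display is therefore $O(1/\mu)$, and so $r_i(y)/q_i(y)=O(1)$ at labeled vertices. Thus there is $C_2=C_2(M)$ such that, for all $\mu$ and $\alpha$,

$$b^*\le L_0+C_2,\qquad\text{and}\qquad a_i(y)\le C_2\ \text{ if }i\in V_l,\ r_i(y)>0.\tag{11}$$

After enlarging $C_2$, we also have

$$a_i(y)\ge L_0-C_2\quad\text{if }i\in V_l,\ r_i(y)=0\text{ and }T_1\ge C_2.\tag{12}$$

To prove this, note that a large $T_1$ makes both $\alpha$ and $L_0$ large. So we may assume $\alpha\ge6M$, $b^*\le2L_0$ and $6ML_0\le e^{L_0/2}$. We may also assume $a_i(y)\le L_0$. Since $\sum_zq_i(z)\psi(F_i(z))=0$, some class $z$ has $F_i(z)\ge0$, and (7) gives $Z_i\ge-2ML_0$. If $F_i(y)<0$, then $p_i(y)\ge q_i(y)\ge e^{-L_0}$, so (6) gives $F_i(y)\ge-3ML_0$. Whatever the sign of $F_i(y)$, (4) now shows that

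$$\psi(F_i(y))\ge-3ML_0e^{L_0/2}\ge-\frac1{2\mu}.$$

By (3), $Me^{a_i(y)}\ge1/\mu+\psi(F_i(y))\ge1/(2\mu)$, which proves (12).

*Step 3: induction over rounds.* Let $C_0=\max\{C_2,\log(4MC_1),\log(2C_1/\gamma)\}$. Choose $T_*\ge\max\{2,C_0\}$ such that $M(\log x+2C_0)\le\gamma x/2$ for all $x\ge T_*$. Fix $\bar t\ge1$ with $T_{\bar t}\ge T_*$. For $1\le s\le\bar t$ we have $T_s=\min\{\alpha,L_{s-1}\}\ge T_*$, and so

$$M(L_s+2C_0)\le\gamma L_{s-1}/2.\tag{13}$$

We prove the following two statements for $t=0,\dots,\bar t$.

- $(\mathrm B_t)$: $b_j(y)\le L_{\min\{\tau_j(y),t\}}+C_0$ for all $j$ and $y$.
- $(\mathrm A_t)$: $a_j(y)\ge L_{\tau_j(y)}-C_0$ whenever $\tau_j(y)\le t$.

By (11) and (12), both hold for $t=0$. They also hold at labeled vertices for every $t$, since there $\tau_j(y)$ is $0$ or $\infty$. Let $t\ge1$ and assume both statements for $t-1$. For an unlabeled vertex $i$, put

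$$n_s(y)=\sum_jw_{ij}\mathbf 1[\tau_j(y)=s],\qquad E(y)=\sum_{s<t}n_s(y)L_s.$$

The score of $y$ in round $s$ is $W_i-n_0(y)-\dots-n_{s-1}(y)$. So all classes in $S_i^s$ share the values $n_0,\dots,n_{s-1}$. Fix $z\in S_i^t$. If $y\in S_i^t$, then $E(y)=E(z)$. If instead $\tau_i(y)=s\le t$, then $y$ and $z$ share $n_0,\dots,n_{s-2}$, while $n_{s-1}(y)\ge n_{s-1}(z)+\gamma$. In that case (13) gives

$$E(y)-E(z)\ge\gamma L_{s-1}-ML_s\ge0.$$

Thus $z$ minimizes $E$. By $(\mathrm A_{t-1})$ and $a\ge0$,

$$A_i(y)\ge E(y)-MC_0\ge E(z)-MC_0\quad\text{for all }y.\tag{14}$$

For $(\mathrm B_t)$, only the case $\tau_i(y)\ge t$ is new. Then $y$ and $z$ share $n_0,\dots,n_{t-2}$, so $(\mathrm B_{t-1})$ gives $B_i(y)\le E(z)+ML_{t-1}+MC_0$. By (14) and $C_0\le L_{t-1}$, we have $B_i(y)-\min A_i\le3ML_{t-1}$. Now (9) gives $e^{b_i(y)}\le4MC_1T_t$. This proves $(\mathrm B_t)$ at every vertex.

For $(\mathrm A_t)$, only the case $\tau_i(y)=t$ is new. Then $E(y)-E(z)\ge\gamma L_{t-1}$. By $(\mathrm B_t)$, we have $B_i(z)\le E(z)+ML_t+MC_0$. With (13) and (14),

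$$A_i(y)-\min B_i\ge\gamma L_{t-1}-M(L_t+2C_0)\ge\gamma L_{t-1}/2.$$

Now (10) gives $e^{a_i(y)}\ge\gamma T_t/(2C_1)$, which proves $(\mathrm A_t)$.

The theorem follows with $C=\max\{T_*,(1+M)e^{C_0}\}$. $\square$

The theorem determines the limit at every vertex where one class survives. Where several survive, it confines the mass to them but does not say how they share it. For uncertain labels, note that the vote sees only the supports of the $r_i$ and ignores the stated confidences. For one-hot labels it takes a simple form.

**Corollary 3.2 (Breadth-First Plurality).** *Let the labels be one-hot, and let $\hat y_i$ be the given class for $i\in V_l$. For $\mathrm{dist}(i)=t\ge1$ define recursively*

$$\hat y_i=\operatorname*{argmax}_y\sum_{j:\ \mathrm{dist}(j)=t-1}w_{ij}\mathbf 1[\hat y_j=y].$$

*Suppose that every maximizer is unique, as it is for Lebesgue-almost all edge weights. Let $\mu\to0$ and $\alpha\to\infty$ (or $\alpha=\infty$) on a fixed graph, with $\kappa$ bounded. Then at every unlabeled $i$, both $1-p_i(\hat y_i)$ and $1-q_i(\hat y_i)$ are $O(1/T_{\mathrm{dist}(i)})$. If $i$ has an unlabeled neighbor $j$ with $\hat y_j\ne\hat y_i$, then $1-q_i(\hat y_i)=\Theta(1/T_{\mathrm{dist}(i)})$.*

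*Proof*: A tie requires two distinct sets of edges with equal total weight, which confines the weights to finitely many hyperplanes. By induction on $s$, we have $S_j^s=Y$ whenever $s<\mathrm{dist}(j)$. So in round $t=\mathrm{dist}(i)$, the neighbors of $i$ outside layer $t-1$ add the same amount to every score. A second induction gives $S_i^t=\{\hat y_i\}$. Now apply Theorem 3.1, using $p_j(\hat y_j)\to1$ for the lower bound. $\square$

We have treated finite $\alpha$ directly because it cannot be reduced to $\mathcal C_1$. Theorem 3.5 of [1] asserts that some finite $\alpha$ gives $\mathrm p=\mathrm q$, but this fails in general. Take $\nu=0$, two classes, and a unit-weight path on four vertices with opposite one-hot labels at its ends. If $\mathrm p=\mathrm q$ and $\alpha<\infty$, then $F\equiv0$ by (2). By (3) the probabilities of class 1 form an arithmetic progression, say with step $g$, and by (1) so do their log-odds. At an interior vertex with probability $x$ this forces $g^2(1-x)^2=g^2x^2$. There are two interior vertices, so $g=0$. Then (3) gives $q_i=r_i$ at the ends, contradicting positivity.

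## 4 The Reach of a Label in Large Graphs

Theorem 3.1 shows that MP follows the vote for $R-O(1)$ rounds, however large the graph is. We now show that beyond $R$ hops it is governed by a random walk. The first step is to rule out sharp transitions there.

**Lemma 4.1 (Gradient Bound).** *There is $C_3=C_3(M)$ such that $b_i(y)\le L_t+C_3$ whenever $\mathrm{dist}(i)\ge t$.*

*Proof*: Choose $C_3\ge C_2$ with $C_1(1+M+MC_3)\le e^{C_3}$. The case $t=0$ is (11). If $\mathrm{dist}(i)\ge t\ge1$, induction gives $B_i(y)\le M(L_{t-1}+C_3)$. Since $A_i\ge0$, (9) gives $e^{b_i(y)}\le C_1(1+M+MC_3)T_t$. $\square$

For the rest of this section let $\nu=0$. Let $(X_k)$ be the lazy random walk, which stays put with probability $1/2$ and moves from $i$ to $j$ with probability $w_{ij}/(2W_i)$. Write $P$ for its transition matrix and $\pi$ for its stationary distribution. Fix a class $y$, drop it from the notation, and set

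$$h(x)=e^x-1-x,\qquad\theta=\frac1{2M},\qquad s_i=\log\frac{p_i}{q_i},\qquad v_i=\log(p_iq_i)-\theta h(s_i)\le0.$$

For $\mathcal C_1$, the next lemma says that a small power of $p$ is superharmonic. The exponential change of variable is in the spirit of the Hopf-Cole transformation, and the correction $\theta h(s_i)$ handles finite $\alpha$.

**Lemma 4.2 (Superharmonicity).** *For every $\Lambda\ge0$ there are $\beta,c\in(0,1]$, depending only on $M$ and $\Lambda$, such that $f=e^{\beta v}$ has the following property. If $L_t\le\Lambda$ and $\mathrm{dist}(i)\ge t+2$, then*

$$|s_i|\le1/c\qquad\text{and}\qquad f_i-(Pf)_i\ge cf_is_i^2.$$

*Proof*: All bounds in this proof depend only on $M$ and $\Lambda$. For $j\in\mathcal N(i)$ put $x_{ij}=\log(p_j/q_i)$. Both $i$ and $j$ are unlabeled, and all their neighbors are at distance at least $t$ from $V_l$. By Lemma 4.1, the quantities $x_{ij},x_{ji},B_i,B_j$ are bounded above. By (7) and (8), $F_i$ and $F_j$ are bounded, and by (2) so are $s_i$ and $s_j$. Since $x_{ij}+x_{ji}=s_i+s_j$, the quantity $x_{ij}$ is bounded as well.

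As $\kappa=0$, (5) gives $Z_i\le0$, so $F_i\le\sum_jw_{ij}x_{ji}$. For finite $\alpha$ we have $\psi(F_i)=F_i-\alpha h(s_i)$. Hence $\psi(F_i)\le F_i-h(s_i)$ for all $\alpha\in[1,\infty]$, and (3) gives

$$\sum_jw_{ij}(x_{ij}-x_{ji})\le-\sum_jw_{ij}h(x_{ij})-h(s_i).$$

Now $v_j-v_i=x_{ij}-x_{ji}+\theta h(s_i)-\theta h(s_j)$ and $2\theta W_i\le1$. Therefore

$$\sum_jw_{ij}(v_j-v_i)\le-\theta\sum_jw_{ij}\big(h(x_{ij})+h(s_i)+h(s_j)\big)\le-c_1\sum_jw_{ij}Q_{ij},$$

where $Q_{ij}=x_{ij}^2+s_i^2+s_j^2$ and $c_1>0$. Here we used that $h(x)$ is comparable to $x^2$ on bounded sets. Substituting $x_{ji}=s_i+s_j-x_{ij}$ also shows that $(v_j-v_i)^2\le c_2Q_{ij}$ for a constant $c_2$.

Choose $\beta\le\min\{1,c_1/(2c_2)\}$ so small that $\beta|v_j-v_i|\le1$. Since $e^x-1\le x+x^2$ for $|x|\le1$,

$$\sum_jw_{ij}\Big(\frac{f_j}{f_i}-1\Big)\le-\frac{\beta c_1}2\sum_jw_{ij}Q_{ij}\le-\frac{\beta c_1}2W_is_i^2.$$

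Multiplying by $f_i/(2W_i)$ completes the proof. $\square$

The next two theorems bound the influence of the labels from above and from below. Both involve neighborhoods of radius $R$, up to an additive constant.

**Theorem 4.3 (Collapse).** *Consider a sequence of problems with $\nu=0$ and a common $M$. Suppose there are times $k$ such that (a) the total variation distance between the law of $X_k$ and $\pi$ tends to $0$, uniformly in the starting vertex, and (b) the walk started from $\pi$ visits $V^{R+1}$ by time $k$ with probability tending to $0$. Then for each class $y$ there is a number $\bar p(y)$, depending on the problem, such that*

$$\frac1m\sum_i|p_i(y)-\bar p(y)|\to0.$$

*Proof*: Apply Lemma 4.2 with $t=R$ and $\Lambda=0$. Let $\sigma$ be the hitting time of $V^{R+1}$, let $\bar f=\sum_i\pi_if_i$, and let $\|\cdot\|$ be the norm of $L^1(\pi)$. Since $0\le f\le1$, optional stopping gives

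$$f_i\ge\mathbb E_if(X_{\min\{k,\sigma\}})\ge\mathbb E_if(X_k)-\mathbb P_i(\sigma\le k).$$

By (a) and (b), $\|f-\bar f\|=2\|(\bar f-f)_+\|\to0$. Consequently

$$\|e^v-\bar f^{1/\beta}\|\le\|f-\bar f\|/\beta\to0\qquad\text{and}\qquad\|f-Pf\|\le2\|f-\bar f\|\to0.$$

Outside $V^{R+1}$, Lemma 4.2 and $e^{v_i}\le f_i\le1$ give

$$|p_i^2-e^{v_i}|=e^{v_i}\big|e^{s_i+\theta h(s_i)}-1\big|=O(f_i|s_i|)=O\Big(\sqrt{f_i-(Pf)_i}\Big).$$

Also $\pi(V^{R+1})\to0$ by (b). Hence $\|p^2-\bar p^2\|\to0$ for $\bar p=\bar f^{1/(2\beta)}$. Finally, $|p_i-\bar p|^2\le|p_i^2-\bar p^2|$ and $\pi_i\ge1/(M^2m)$. $\square$

**Theorem 4.4 (Recovery).** *Let $\nu=0$ and let the labels be one-hot. For every $\epsilon\in(0,1)$ there are an integer $t_0\ge1$ and $\beta>0$, depending only on $\epsilon$, $M$ and $\gamma$, such that the following holds when $\rho\triangleq R-t_0\ge2$. Let $\Pi_i(y)$ be the probability that the walk from $i$ first visits $V^\rho$ at a vertex whose nearest labeled vertices all have class $y$. Then for every unlabeled $i$,*

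$$p_i(y)\ge(1-\epsilon)\,\Pi_i(y)^{1/\beta}.$$

*Proof*: Suppose that all labeled vertices nearest to $j$ have class $y$. The same is then true of the neighbors of $j$ in the previous layer. The induction of Corollary 3.2 shows that all other classes are eliminated at $j$ in round $\mathrm{dist}(j)$.

Since $\log^*T_\rho=t_0$, we can make $T_\rho$ as large as we wish by the choice of $t_0$. Theorem 3.1 then makes $p_j(y)$ and $q_j(y)$ so close to $1$ that $e^{v_j}\ge1-\epsilon$, for every such unlabeled $j\in V^\rho$.

Since $\log^*T_{\rho-1}=t_0+1$, the number $L_{\rho-1}$ is bounded in terms of $t_0$. Lemma 4.2 with $t=\rho-1$ thus gives a $\beta$ for which $f\ge Pf$ outside $V^\rho$. A walk from an unlabeled vertex first visits $V^\rho$ at an unlabeled vertex, so optional stopping gives $f_i\ge(1-\epsilon)^\beta\Pi_i(y)$. Finally, $p_i(y)\ge e^{v_i}=f_i^{1/\beta}$. $\square$

## 5 Results on Circuits and Lattices

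We now compare MP with the harmonic solution on two families of graphs. They address the two practical concerns of [1], parallelism and scale.

*Circuits:* The harmonic solution requires one matrix inversion, so it can be computed in polylogarithmic time on polynomially many processors [15]. Unless $\mathrm{NC}=\mathrm P$, the hard-label limit of MP cannot.

**Corollary 5.1 (Hardness of the Limit).** *Deciding whether a given class survives at a given vertex is P-complete. It is P-hard already for two classes, one-hot labels, weights in $\{1,2\}$ and no ties, where it is equivalent to deciding whether $p_i(y)\to1$ for the minimizer of $\mathcal C_1$ as $\mu\to0$ with $\nu=0$.*

*Proof*: Algorithm 1 runs in polynomial time. For hardness we use the P-completeness of evaluating layered circuits of two-input AND and OR gates, in which each gate reads only the previous layer [16]. Add vertices $0_t$ and $1_t$ to each layer $t$, joined to $0_{t-1}$ and $1_{t-1}$ respectively when $t\geq1$. Label the vertices of layer $0$ by their truth values, and connect them by a path. Join each gate in layer $t$ to its two inputs, using weight $2$ if they coincide. Join it also to $0_{t-1}$ if it is an AND gate, and to $1_{t-1}$ if it is an OR gate. All other weights are $1$. The breadth-first layers are the layers of the circuit, and the majority of the three votes at a gate is its value. Corollary 3.2 applies. $\square$

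*Lattices:* Fix $d\ge3$ and let $\mathcal G$ be the torus $\mathbb Z_n^d$ with unit weights, so that $M$ is fixed and $\gamma=1$. Partition the unit torus into $K$ regions of positive volume whose boundaries have measure zero. The true class $y_i^*$ of vertex $i$ is the region containing $i/n$. We draw $l$ vertices independently and uniformly, and give them their true classes as one-hot labels.

**Theorem 5.2 (Label Threshold).** *Let $\nu=0$. Let $l$, $\mu$ and $\alpha$ depend on $n$, with $l\to\infty$, $l=o(n^d)$ and $R=o(n)$. Put $\lambda=l\,(R/n)^{d-2}$.*

*(a) If $\lambda\to0$, then for each $y$ there is a number $\bar p(y)$, depending on $n$ and the labels, such that $n^{-d}\sum_i|p_i(y)-\bar p(y)|\to0$ in probability.*

*(b) If $\lambda\to\infty$ and $R\to\infty$, then $n^{-d}\sum_ip_i(y_i^*)\to1$ in probability.*

*Proof*: With probability tending to $1$ every class receives a label, so our standing assumptions hold. We use three standard facts about the lazy walk on $\mathbb Z_n^d$ [17, 18]:

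- (i) Its total variation distance from uniform at time $k$ tends to $0$ if $k/n^2\to\infty$.
- (ii) Its $u$-step transition probabilities are $O(u^{-d/2})$ for $1\le u\le n^2$.
- (iii) Its largest displacement during $u$ steps has $d$-th moment $O(u^{d/2})$.

In both parts, take $k=\lceil n^2\lambda^{-1/2}\rceil$ and start the walk at a uniform vertex, independently of the labels.

(a) Condition (a) of Theorem 4.3 holds by (i). Cut the walk into $O(k/R^2)$ pieces of at most $R^2$ steps. By (iii), the expected number of vertices within distance $R+1$ of one piece is $O(R^d)$. By translation invariance, the whole walk comes within distance $R+1$ of a given vertex with probability $O(kR^{d-2}/n^d)$. So for every placement of the labels, it visits $V^{R+1}$ with probability $O(lkR^{d-2}/n^d)=O(\lambda^{1/2})$. Theorem 4.3 applies.

(b) Fix $\epsilon$ and take $\rho=R-t_0$ from Theorem 4.4. Eventually $\rho\ge\max\{2,R/2\}$ and $k\le n^2$. Let $N$ count the pairs of times $u,u'<k$ for which $X_u$ and $X_{u'}$ are within distance $2\rho$. By (ii) and $d\ge3$,

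$$\mathbb EN=O\Big(k\rho^2+k\sum_{u>\rho^2}\rho^du^{-d/2}\Big)=O(k\rho^2).$$

Hence $N\le\lambda^{1/4}k\rho^2$ with probability tending to $1$.

Let $\omega=\Theta(\rho^d)$ be the size of a ball of radius $\rho$. Let $\chi(x)$ count the times $u<k$ at which $X_u$ is within distance $\rho$ of $x$. Then $\sum_x\chi(x)=k\omega$ and $\sum_x\chi(x)^2\le N\omega$. By the Cauchy-Schwarz inequality, the support of $\chi$ has at least $k^2\omega/N$ vertices. Given a walk with $N\le\lambda^{1/4}k\rho^2$, the probability that this support contains no label is at most

$$\exp\Big(-\frac{lk^2\omega}{Nn^d}\Big)=\exp\big(-\Omega(\lambda^{1/4})\big)\to0.$$

So with probability tending to $1$ the walk visits $V^\rho$ before time $k$, and by (iii) it has moved only $o(n)$ by then. The labels nearest to its point of entry are then within $o(n)$ of $X_0$. Since the class boundaries have measure zero, these labels all have the true class of $X_0$ with probability tending to $1$. Thus the expected average of $\Pi_i(y_i^*)$ over $i$ tends to $1$.

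The labeled vertices are a vanishing fraction of $V$, so Theorem 4.4 and Jensen's inequality give $\liminf\mathbb E\,n^{-d}\sum_ip_i(y_i^*)\ge1-\epsilon$. As $\epsilon$ is arbitrary, (b) follows. $\square$

The quantity $\lambda$ is the classical capacity scaling for $l$ absorbing balls of radius $R$ [19]. With $R$ replaced by $1$, the threshold is the label rate $n^{-2}$, the lattice counterpart of the rate $\varepsilon^2$ found for squared loss in [6]. The KLD lowers this threshold by the factor $R^{d-2}$. This factor is unbounded, but it grows very slowly. For $\mu=10^{-8}$ the objective $\mathcal C_1$ has $R=4$. For the values $\alpha\in\{1,2\}$ reported in [1], the surrogate $\mathcal C_2$ has $R\le2$ however small $\mu$ is. We note that part (a) concerns the measures $p_i$. As with squared loss, their small fluctuations around the constant may still carry information about the classes.
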